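\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dN}{d_{\mathrm{NNM}}}
\newcommand{\dQ}{d_{\mathrm{Q}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\Tab}{Tab}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{A nearly maximal dimension gap between\\ quantum models and normalized nonnegative models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table of ratings can be described by representing each user as a probability distribution or as a quantum state. The first choice leads to normalized nonnegative models (NNMs) and the second to quantum models. Stark showed that there are partially known tables with $2^n$ users which have quantum models of dimension $\mathrm{poly}(n)$, but whose NNMs need dimension $2^{\Theta(\sqrt n)}$. Dimension $2^n$ always suffices. Here we raise the exponent $\sqrt n$ to $n^{1-o(1)}$ and keep the quantum dimension polynomial. Equivalently, we give a partial Boolean function of two $n$-bit strings that can be computed with a single message of $\mathcal{O}(\log n)$ qubits, whereas a randomized classical message needs $n^{1-o(1)}$ bits. We also show that with quantum dimension $2^{n^{o(1)}}$, the dimension of NNMs can be forced up to $2^{(1-o(1))n}$. The proofs combine a data structure for polynomial evaluation with a Fourier analysis of the square root of a probability density.
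\end{abstract}

%%%%%
\section{Introduction}

A recommender system summarizes the preferences of many users in a representation of small dimension. Stark~\cite{stark} compared two classes of representations. In a \emph{normalized nonnegative model} (NNM) a user is a probability vector, and in a \emph{quantum model} a user is a density matrix. Let $\dN$ and $\dQ$ be the least dimensions in which these models fit a given dataset up to a constant error. Theorem~3 of~\cite{stark} provides datasets with
\begin{equation}\label{eq:old}
	\log \dQ = \mathcal{O}(\log n), \qquad \log \dN = \Theta(\sqrt n).
\end{equation}
They are the matrices of the Partial Matching problem~\cite{gkkrw}, and they have $U=2^n$ users.

Measured against the size of the dataset, the NNMs in~\eqref{eq:old} are still very small: their dimension is $U^{o(1)}$. It is natural to ask whether this is forced. Does a low-dimensional quantum model guarantee that an $n$-bit user can be summarized by about $\sqrt n$ classical bits? We show that it does not. Our contribution consists of three points.

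\begin{itemize}
\item We construct $2^n\times 2^n$ rating matrices with $\log\dQ=\mathcal{O}(\log n)$ and $\log\dN\geq n^{1-o(1)}$ (section~\ref{sect:gap}). The exponent $1$ is optimal, and so is the order of $\log\dQ$.
\item We construct $2^n\times 2^n$ rating matrices with $\log\dQ=n^{o(1)}$ and $\log \dN\geq(1-o(1))n$ (section~\ref{sect:full}). For these datasets $\dN=U^{1-o(1)}$.
\item Both results rest on a method for bounding the dimension of NNMs from below. We add noise to each coordinate of an NNM, viewed as a function of the user, and we analyze the Fourier spectrum of its \emph{square root} (appendix~\ref{app:gap}).
\end{itemize}

Sections~\ref{sect:notation} and~\ref{sect:prelim} fix notation and definitions, and section~\ref{sect:related} discusses earlier work. Sections~\ref{sect:gap} and~\ref{sect:full} state and explain the results. Section~\ref{sect:conclusion} lists what remains open. Complete proofs are in the appendices.

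%%%%%
\section{Notation}\label{sect:notation}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm. Users are labeled by $u\in[U]$ and items by $i\in[I]$. Ratings $R_{ui}$ take the values $1$ (`like') and $0$ (`dislike'), and they are known on a set $\Gamma\subseteq[U]\times[I]$.

Let $\F$ be a finite field of characteristic $2$, with trace $\mathrm{Tr}:\F\to\F_2$. Let $G$ be a finite-dimensional vector space over $\F$, with dual space $G^*$. Expectations and norms of functions $h:G\to\mathbb{R}$ refer to the uniform distribution. The Fourier expansion of $h$ is
\[
	h=\sum_{\alpha\in G^*}\hat h(\alpha)\chi_\alpha, \qquad \chi_\alpha(x)=(-1)^{\mathrm{Tr}\,\alpha(x)},
\]
and the \emph{spectrum} of $h$ is the support of $\hat h$. For a subspace $K\subseteq G$ we set $(\Pi_Kh)(x)=\Ex_{\kappa\in K}h(x+\kappa)$. The operator $\Pi_K$ keeps the Fourier coefficients at functionals that vanish on $K$ and deletes the others. It does not increase $\|\cdot\|_1$. If $G$ is a coordinate space, then $|\alpha|$ is the number of nonzero coefficients of $\alpha$. We will use twice that, by Cauchy--Schwarz,
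\begin{equation}\label{eq:squares}
	\|h^2-h'^2\|_1\leq 2\|h-h'\|_2 \qquad\text{if } \|h\|_2,\|h'\|_2\leq 1 .
\end{equation}

%%%%%
\section{Preliminaries}\label{sect:prelim}

We recall the definitions of~\cite{stark} for binary ratings. A $d$-dimensional \emph{NNM} consists of probability vectors $\vec p_u\in\mathbb{R}^d_+$ and vectors $\vec E_i\in[0,1]^d$. It predicts that $u$ likes $i$ with probability $\vec p_u^{\,T}\vec E_i$. A $d$-dimensional \emph{quantum model} consists of density matrices $\rho_u$ on $\mathbb{C}^d$ and hermitian matrices $0\leq E_i\leq\mathbb{I}$. Its prediction is $\tr(\rho_uE_i)$.

Fix $\varepsilon\in(0,1/2)$. A model \emph{fits} the data if its prediction is within $\varepsilon$ of $R_{ui}$ for all $(u,i)\in\Gamma$.\footnote{The displayed definitions in~\cite{stark} show the tolerance $1-\varepsilon$, which the constant prediction $1/2$ would meet. We use the tolerance $\varepsilon$, which corresponds to the bounded-error protocols in the proof given there.} We denote by $\dN$ and $\dQ$ the least dimensions of fitting models of the two kinds. Up to rounding, $\log\dN$ and $\log\dQ$ are the randomized and the quantum one-way communication complexity of the partial function $(u,i)\mapsto R_{ui}$, with error $\varepsilon$ and no shared resources~\cite{stark}. The sender Alice holds $u$ and the receiver Bob holds $i$.

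%%%%%
\section{Related work}\label{sect:related}

{\bf One-way communication.} The closest results are~\eqref{eq:old} and the theorem of Gavinsky, Kempe, Kerenidis, Raz and de~Wolf~\cite{gkkrw} from which it follows. That theorem builds on the Hidden Matching problem~\cite{bjk}. Other exponential separations for partial functions appear in~\cite{montanaro11,kr}. As a function of the \emph{quantum dimension}, the bound of~\cite{gkkrw} is optimal, because for Boolean functions a $d$-dimensional quantum message can be replaced by $\mathcal{O}(\sqrt d)$ bits (see~\cite{raz} and appendix~A of~\cite{montanaro19}). We study the gap as a function of the \emph{input length} $n$. To our knowledge, the exponent $1/2$ has not been exceeded before for a Boolean function with bounded error and a quantum message of polylogarithmic length. Replacing matchings by hypermatchings with blocks of size $t>2$ raises the classical cost to $n^{1-1/t}$~\cite{vy}, but the quantum cost then becomes polynomial as well~\cite{swy}. See~\cite{bdkv} for a classification of such variants.

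Linear classical lower bounds are known in neighboring settings. Gavinsky~\cite{gavinsky} gave a total function with one-way costs $\Theta(\sqrt n)$ qubits and $\Theta(n)$ bits. Gaps of $\mathcal{O}(\log n)$ versus $\Omega(n)$ hold for a sampling problem~\cite{montanaro19} and for search problems~\cite{adgg}. These problems have many possible outputs and do not define rating matrices. Exponential gaps for total functions have recently been obtained with two quantum messages~\cite{gavinsky2,legall} and with prior entanglement~\cite{akln}. Quantum models provide neither resource.

{\bf Data structures.} Our construction uses the linear data structure for polynomial evaluation of Bhargava, Ghosh, Kumar and Mohapatra~\cite{bgkm}, which follows work of Kedlaya and Umans~\cite{ku}. Lemma~\ref{lem:table} is a simple version of their construction. We include its proof to fix the parameters.

{\bf Algebra and analysis.} Our quantum measurement tests whether a state is invariant under a permutation, as in~\cite{bjk,montanaro11}. States built from polynomials also occur in~\cite{gavinsky,adgg}. Lemma~\ref{lem:rank} belongs to Sylvester's classical theory of binary forms; see~\cite{ik}. Lemma~\ref{lem:noise} uses the standard comparison between entropy dissipation and the Dirichlet form of the square root~\cite{ds}. Lee, Raghavendra and Steurer~\cite{lrs} approximated densities of high entropy by squares of low-degree polynomials, in a different sense and for a different purpose. The step from Theorem~\ref{thm:gap} to Theorem~\ref{thm:full} uses the standard fact that a random function is a good condenser; see~\cite{vadhan}.

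%%%%%
\section{Nearly maximal dimension gap}\label{sect:gap}

\begin{theorem}\label{thm:gap}
There is a sequence of partially known binary rating matrices with $U=I=2^n$ such that, for every fixed $\varepsilon\in(0,1/2)$ and all sufficiently large $n$,
\[
	\log\dQ=\mathcal{O}(\log n), \qquad
	\log\dN\;\geq\; n\cdot 2^{-\mathcal{O}(\sqrt{\log n\,\log\log n})}\;=\;n^{1-o(1)} .
\]
\end{theorem}

By Theorem~\ref{thm:gap}, some partial Boolean function on $\{0,1\}^n\times\{0,1\}^n$ has quantum one-way complexity $\mathcal{O}(\log n)$ and randomized one-way complexity $n^{1-o(1)}$. The lower bound is proved on average over one fixed distribution of inputs, so it also holds with shared randomness.

Neither side leaves much room. We always have $\log\dN\leq n$, because every user can be given a coordinate of its own. For the quantum side, put $\delta=1/2-\varepsilon$ and cover the $\dQ$-dimensional states by at most $(1+2/\delta)^{\dQ^2}$ balls of radius $\delta$ in trace norm. Users whose states share a ball have no conflicting ratings, so one coordinate per ball gives a fitting NNM. Hence $\log\dN=\mathcal{O}(\dQ^2)$, and the lower bound in Theorem~\ref{thm:gap} forces $\log\dQ=\Omega(\log n)$.

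We outline the idea. In Partial Matching, the user holds independent bits at $n$ positions and the item pairs up positions. By the birthday paradox, $\sqrt n$ random positions contain a pair. To escape this attack, we let an $n$-bit user define two functions $A,B$ on a field with far more than $n^2$ elements. An item asks whether $A(gz)$ and $B(z)$ obey a prescribed affine relation for most $z$, where $g$ is a M\"obius transformation.

The user is an arbitrary memory content of a data structure for polynomial evaluation, and $A,B$ are computed from the answers to queries. Each answer reads few cells, so the quantum model tolerates noise on the cells. After adding this noise to a classical message, the square root of its density is close to a function with few Fourier coefficients. On polynomials, the relevant frequencies behave like rational functions with few poles. A random $g$ almost never matches a pole on the $A$-side with a pole on the $B$-side, and this makes the message useless. Appendix~\ref{app:gap} contains the proof.

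%%%%%
\section{Datasets that NNMs can barely compress}\label{sect:full}

If we allow a somewhat larger quantum dimension, then the trivial bound $\log\dN\leq n$ becomes asymptotically exact.

\begin{theorem}\label{thm:full}
There is a sequence of partially known binary rating matrices with $U=I=2^n$ such that, for every fixed $\varepsilon\in(0,1/2)$ and all sufficiently large $n$,
\[
	\log\dQ\;\leq\; 2^{\mathcal{O}(\sqrt{\log n\,\log\log n})}\;=\;n^{o(1)}, \qquad
	\log\dN\;\geq\;(1-o(1))\,n .
\]
\end{theorem}

Thus $n^{o(1)}$ qubits can suffice for a decision problem in which a classical message must be almost as long as Alice's input. For comparison, the linear lower bound of~\cite{gavinsky}, which holds for a total function, comes with $\Theta(\sqrt n)$ qubits. Appendix~\ref{app:full} contains the proof.

%%%%%
\section{Conclusion}\label{sect:conclusion}

Among datasets with $2^n$ users and quantum dimension $\mathrm{poly}(n)$, the largest possible growth exponent of $\log\dN$ is $1$. The square root in~\eqref{eq:old} is therefore specific to Partial Matching.

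Three limitations remain. We have not shown that $\log\dN=\Omega(n)$ is compatible with $\log\dQ=\mathcal{O}(\log n)$; our loss of $n^{o(1)}$ is tied to the space overhead and the query time of the data structure. We have not optimized the degree of the polynomial that bounds $\dQ$. Finally, as in~\cite{stark}, the matrices are only partially known, and they are designed for the separation. They say nothing about the size of the gap on empirical data.

\appendix

%%%%%
\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Let $m$ be a sufficiently large integer and let $r=m^m$. Let $s$ be the power of two with $4m^2r\leq s<8m^2r$. Set
\begin{equation}\label{eq:par}
	b=r^m-1,\quad N=s^m,\quad q=N^4,\quad t=\lfloor b/16\rfloor,\quad k=4t,\quad
	\lambda=\frac{1}{sr^2},\quad c=\frac{\lambda t}{r^2}.
\end{equation}
Since $s\leq m^3r\leq r^2$, these parameters satisfy
\begin{equation}\label{eq:sizes}
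	4k\leq b<N\leq r^{m+3},\qquad 8N\log q\leq r^{m+5},\qquad c\geq r^{m-7}\geq 1 .
\end{equation}
Let $\F=\F_q$. We denote by $S_j$ the $(j+1)$-dimensional space of homogeneous polynomials (\emph{forms}) of degree $j$ in two variables over $\F$. For a form $p$ and $z\in\F$ we abbreviate $p(z)=p(z,1)$.

\subsection{Evaluation tables}

\begin{lemma}[cf.~\cite{bgkm}]\label{lem:table}
There are an injective linear map $\Tab:S_b\to\F^N$ and functionals $\ell_z\in(\F^N)^*$ with $|\ell_z|\leq s$ such that $\ell_z(\Tab p)=p(z)$ for all $p\in S_b$ and $z\in\F$.
\end{lemma}

\begin{proof}
Expanding exponents in base $r$, we write $p(z)=\tilde p(z,z^r,\dots,z^{r^{m-1}})$. Here $\tilde p$ is an $m$-variate polynomial of total degree less than $mr$ that depends linearly on $p$. Let $\Tab p$ list the values of $\tilde p$ on $\F_s^m$.

The field $\F$ has degree $4m$ over $\F_s$; say $\F=\F_s(\theta)$. For each $z$ there is an $m$-tuple $\gamma_z$ of univariate polynomials over $\F_s$, of degree less than $4m$, with $\gamma_z(\theta)=(z,z^r,\dots,z^{r^{m-1}})$. The polynomial $\tilde p\circ\gamma_z$ has degree less than $4m^2r\leq s$. By Lagrange interpolation, its value $p(z)$ at $\theta$ is a fixed linear combination of its $s$ values on $\F_s$. These values are entries of $\Tab p$, which defines $\ell_z$. Injectivity follows from $q>b$.
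\end{proof}

We apply $\Tab$ to triples componentwise, so that $\Tab:S_b^3\to\F^{3N}$. We define
\[
	\mathcal{A}_j=\bigl\{\alpha\circ\Tab \;\big|\; \alpha\in(\F^{3N})^*,\ |\alpha|\leq j\bigr\}\subseteq (S_b^3)^* .
\]
Then $\mathcal{A}_t+\mathcal{A}_t\subseteq\mathcal{A}_{2t}$ and $|\mathcal{A}_{2t}|\leq(3Nq)^{2t}\leq q^k$.

\subsection{Functionals of small rank}

For a nonzero form $P$ of degree at most $2b$, let $M_P\subseteq S_{2b}^*$ consist of the functionals that vanish on all multiples of $P$ in $S_{2b}$. Then $\dim M_P=\deg P$, and $M_P\subseteq M_{P'}$ if $P$ divides $P'$. Moreover,
\begin{equation}\label{eq:gcd}
	M_P\cap M_{P'}=M_{\gcd(P,P')}\qquad\text{if }\deg P+\deg P'\leq 2b .
\end{equation}
Indeed, the common multiples of $P$ and $P'$ are the multiples of $\mathrm{lcm}(P,P')$. Thus $M_P+M_{P'}=M_{\mathrm{lcm}(P,P')}$, and~\eqref{eq:gcd} follows by comparing dimensions.

The \emph{rank} $\rk\xi$ of $\xi\in S_{2b}^*$ is the least degree of a nonzero form $P$ with $\xi\in M_P$. It is at most $b+1$, because $\xi\in M_P$ imposes only $b$ linear conditions on $P\in S_{b+1}$. Only $\xi=0$ has rank $0$. If $\rk\xi\leq b$, then by~\eqref{eq:gcd} the form of least degree is unique up to a scalar. We call it the \emph{denominator} $\den\xi$. Again by~\eqref{eq:gcd},
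\begin{equation}\label{eq:div}
	\xi\in M_P \ \text{ and }\ \deg P\leq 2b-\rk\xi \quad\Longrightarrow\quad \den\xi \text{ divides } P .
\end{equation}
For $v\in S_b$ we define $v\xi\in S_b^*$ by $(v\xi)(p)=\xi(vp)$.

\begin{lemma}\label{lem:rank}
The linear map $S_b\to S_b^*$, $v\mapsto v\xi$, has rank $\rk\xi$. At most $2q^{2j}$ functionals have rank $j$.
\end{lemma}

\begin{proof}
A nonzero $v$ lies in the kernel exactly if $\xi\in M_v$. If $\rk\xi=b+1$, the map is therefore injective. Otherwise, by~\eqref{eq:div}, the kernel consists of the multiples of $\den\xi$ in $S_b$, which have codimension $\rk\xi$. For the second claim, there are at most $2q^j$ nonzero forms $P$ of degree $j$ up to scalars, and $|M_P|=q^j$.
\end{proof}

Functionals of small rank have partial fraction expansions. A \emph{prime} is an irreducible form, taken up to scalars. If $P=\prod_\pi\pi^{e_\pi}$ has degree at most $b$, then $M_P=\bigoplus_\pi M_{\pi^{e_\pi}}$ by~\eqref{eq:gcd} and a dimension count. Hence every $\xi$ of rank at most $b$ splits as $\xi=\sum_\pi\xi_\pi$. The components are the same for every multiple $P$ of $\den\xi$ of degree at most $b$. By minimality of the denominator, $\xi_\pi\neq0$ exactly if $\pi$ divides $\den\xi$. If $\xi,\xi'$ have rank at most $k$, then taking $P=\den\xi\cdot\den\xi'$ shows
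\begin{equation}\label{eq:add}
	\rk(\xi+\xi')\leq 2k,\qquad (\xi+\xi')_\pi=\xi_\pi+\xi'_\pi .
\end{equation}

The next lemma links sparse functionals on tables to functionals of small rank.

\begin{lemma}\label{lem:V}
There are $v_1,v_2,v_3\in S_b$ such that the map $V:S_b^3\to S_{2b}$, $V(p_1,p_2,p_3)=\sum_jv_jp_j$, is onto, and such that its adjoint satisfies
\[
	V^*\xi\in\mathcal{A}_{2t}\quad\Longrightarrow\quad\rk\xi\leq k .
\]
\end{lemma}

\begin{proof}
Choose $v_1,v_2,v_3$ independently and uniformly. If $\rk\xi=j$, then by Lemma~\ref{lem:rank}, $V^*\xi=(v_1\xi,v_2\xi,v_3\xi)$ takes any given value with probability at most $q^{-3j}$. So $V^*$ fails to be injective with probability at most $\sum_{j\geq1}2q^{-j}\leq4/q$. The implication fails with probability at most $q^k\sum_{j>k}2q^{-j}\leq4/q$. The sum of these bounds is less than $1$.
\end{proof}

We fix such a map $V$. We also fix an irreducible form $w_0\in S_b$.

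\subsection{The rating matrix and its quantum model}\label{app:matrix}

The \emph{users} are the elements $x=(x_1,\dots,x_6)$ of $\X=(\F^N)^6$. A user defines two functions on $\F$,
\[
	A_x(z)=\sum_{j=1}^3v_j(z)\,\ell_z(x_j),\qquad B_x(z)=\sum_{j=1}^3v_j(z)\,\ell_z(x_{j+3}).
\]
The \emph{items} are the triples $i=(g,w,y)$ with $g\in\mathrm{GL}_2(\F)$, $w\in S_b$ irreducible, and $y\in\X$. There are at most $q^{8N}$ users and at most $q^{8N}$ items.

Let $Z_g=\{z\in\F\mid g_{21}z+g_{22}\neq0\}$, so that $|Z_g|\geq q-1$. For $z\in Z_g$ put
\[
	gz=\frac{g_{11}z+g_{12}}{g_{21}z+g_{22}},\qquad
	\beta(z)=\frac{w(z)}{w_0(z)\,(g_{21}z+g_{22})^{2b}},\qquad
	D_z(x)=A_x(gz)+\beta(z)B_x(z).
\]
The irreducible forms $w,w_0$ have no zeros in $\F$, so $\beta(z)$ is defined and nonzero. Given $g$ and $w$, each $D_z$ is a linear functional on $\X=\F^{6N}$ with $|D_z|\leq6s$. We define
\begin{equation}\label{eq:R}
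	\agr(x,i)=\frac1q\,\bigl|\{z\in Z_g\mid D_z(x)=D_z(y)\}\bigr|,\qquad
	R_{xi}=\begin{cases}1,&\text{if }\agr(x,i)\geq1-1/r,\\ 0,&\text{if }\agr(x,i)\leq1/r.\end{cases}
\end{equation}
All other ratings are unknown.

\begin{lemma}\label{lem:quantum}
Let $j=\lceil\log_{4/3}(1/\varepsilon)\rceil$ and assume $r\geq j/\varepsilon$. Then the matrix~\eqref{eq:R} has $\dQ\leq(2q^2)^j$.
\end{lemma}

\begin{proof}
We work in the space with orthonormal basis $\{0,1\}\times\F\times\F$ and set
\begin{align*}
	|\psi_x\rangle&=\frac1{\sqrt{2q}}\sum_{z\in\F}\bigl(|0,z,A_x(z)\rangle+|1,z,B_x(z)\rangle\bigr),\\
	W_i&=\sum_{z\in Z_g}\sum_{a\in\F}|0,gz,\beta(z)a+D_z(y)\rangle\langle1,z,a| .
\end{align*}
The map $(z,a)\mapsto(gz,\beta(z)a+D_z(y))$ is injective. So $W_i+W_i^*$ swaps disjoint pairs of basis vectors and annihilates the remaining ones, and $E_i=(\mathbb{I}+W_i+W_i^*)/2$ satisfies $0\leq E_i\leq\mathbb{I}$.

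A point $z\in Z_g$ contributes $1/(2q)$ to $\langle\psi_x|W_i|\psi_x\rangle$ if $A_x(gz)=\beta(z)B_x(z)+D_z(y)$, and nothing otherwise. Therefore $\langle\psi_x|E_i|\psi_x\rangle=(1+\agr(x,i))/2$. Now take $j$-th tensor powers of the states and of the matrices $E_i$. The prediction is at least $1-j/(2r)\geq1-\varepsilon$ if $R_{xi}=1$, and at most $(3/4)^j\leq\varepsilon$ if $R_{xi}=0$.
\end{proof}

\subsection{Random items}

From now on, $g$ is uniform in $\mathrm{GL}_2(\F)$, and $w$ is independent of $g$ and uniform among the irreducible forms in $S_b$. For a form $A$, let $A\circ g$ be the result of the linear substitution $g$. We define the subspaces
\begin{align*}
	L_{g,w}&=\{(A,B)\in S_{2b}^2\mid A\circ g=wp\text{ and }B=w_0p\text{ for some }p\in S_b\},\\
	C&=\{(\Tab\mathbf p,\Tab\mathbf p')\mid\mathbf p,\mathbf p'\in S_b^3\}\subseteq\X,\\
	K_{g,w}&=\{(\Tab\mathbf p,\Tab\mathbf p')\mid(V\mathbf p,V\mathbf p')\in L_{g,w}\}\subseteq C .
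\end{align*}
Given $x\in\X$, let $\tilde x$ arise by resampling each of the $6N$ coordinates uniformly, independently with probability $1-e^{-\lambda}$. We write $(T_\lambda f)(x)=\Ex f(\tilde x)$. Let $i^+(x)$ be the random item $(g,w,\tilde x+\kappa)$ with $\kappa$ uniform in $K_{g,w}$. Let $i^-(x)$ be defined in the same way with $\kappa$ uniform in $C$.

\begin{lemma}\label{lem:items}
Every user $x$ likes $i^+(x)$ with probability at least $1-7/r$, and dislikes $i^-(x)$ with probability at least $1-1/r$.
\end{lemma}

\begin{proof}
Let $\kappa=(\Tab\mathbf p,\Tab\mathbf p')$, $A=V\mathbf p$ and $B=V\mathbf p'$. By Lemma~\ref{lem:table}, $D_z(\kappa)=A(gz)+\beta(z)B(z)$ for $z\in Z_g$. By homogeneity, $(A\circ g)(z)=(g_{21}z+g_{22})^{2b}A(gz)$. So $D_z$ vanishes on $K_{g,w}$. It does not vanish identically on $C$, because $V$ is onto.

For $i^+(x)$, it follows that $D_z(y)=D_z(x)$ unless one of at most $6s$ coordinates was resampled. Hence $\Ex[1-\agr]\leq6s\lambda+1/q\leq7/r^2$. For $i^-(x)$, each $D_z(y)$ is uniform in $\F$. Hence $\Ex[\agr]\leq1/q\leq1/r^2$. Markov's inequality gives both claims.
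\end{proof}

For $f:\X\to\mathbb{R}$ we define the seminorm
\[
	\|f\|_*=\Ex_{g,w}\bigl\|(\Pi_{K_{g,w}}-\Pi_C)T_\lambda f\bigr\|_1\;\leq\;2\|f\|_1 .
\]
The operators $T_\lambda$, $\Pi_{K_{g,w}}$ and $\Pi_C$ are self-adjoint. Therefore every function $E$ from the items to $[0,1]$ satisfies
\begin{equation}\label{eq:adv}
	\Ex\bigl[f(x)\bigl(E(i^+(x))-E(i^-(x))\bigr)\bigr]\leq\|f\|_* ,
\end{equation}
where $x$ is uniform in $\X$. In the next two subsections we show that $\|f\|_*$ is small for every density $f$ bounded by $2^c$.

\subsection{Squares of functions with a spectrum of small rank}

\begin{lemma}\label{lem:key}
Let $h:S_{2b}^2\to\mathbb{R}$, and assume that $\rk\xi,\rk\eta\leq k$ for every pair $(\xi,\eta)$ in the spectrum of $h$. Then
\[
	\Ex_{g,w}\bigl\|\Pi_{L_{g,w}}(h^2)-\Ex[h^2]\bigr\|_1\leq\frac{4b}{\sqrt q}\,\|h\|_2^2\leq\frac4r\,\|h\|_2^2 .
\]
\end{lemma}

\begin{proof}
The second inequality holds because $\sqrt q=N^2\geq br$. For the first, we may assume $\|h\|_2=1$.

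\emph{Step 1: separating the denominators.} Put $h_g(A,B)=h(A\circ g^{-1},B)$ and $L_w=\{(wp,w_0p)\mid p\in S_b\}$. By a change of variables, the norm to be bounded equals $\|\Pi_{L_w}(h_g^2)-\Ex[h_g^2]\|_1$. The Fourier coefficient of $h$ at $(\xi,\eta)$ becomes the coefficient of $h_g$ at $(\xi^g,\eta)$, where $\xi^g(A)=\xi(A\circ g^{-1})$. We have $\den\xi^g=(\den\xi)\circ g$.

The forms $\den\xi^g$ and $\den\eta$ share a prime only if $g$ maps a root of $\den\eta$ to a root of $\den\xi$. Here roots are points of the projective line over the algebraic closure of $\F$. Every orbit of $\mathrm{GL}_2(\F)$ on this line has at least $q$ points: a finite point has $q$ distinct translates, and the orbit of $\infty$ contains $\F$. There are at most $k^2$ pairs of roots, so a prime is shared with probability at most $k^2/q$.

Let $\bar h_g$ be obtained from $h_g$ by deleting the Fourier coefficients at all pairs whose denominators share a prime. By Parseval, $\Ex_g\|h_g-\bar h_g\|_2^2\leq k^2/q$. By~\eqref{eq:squares},
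\begin{equation}\label{eq:step1}
	\Ex_g\|h_g^2-\bar h_g^2\|_1\leq2k/\sqrt q .
\end{equation}
Now fix $g$ and put $H=\bar h_g^2$. Let $\mathcal{S}$ be the spectrum of $\bar h_g$, and let $\mu(a)$ be the squared Fourier coefficient at $a\in\mathcal{S}$. Thus $\mu(\mathcal{S})\leq1$. For a pair $a=(\xi,\eta)$ we write $a_\pi=(\xi_\pi,\eta_\pi)$. By construction,
\begin{equation}\label{eq:onesided}
	\text{for every $a\in\mathcal{S}$ and every prime $\pi$, at most one entry of $a_\pi$ is nonzero.}
\end{equation}

\emph{Step 2: the frequencies that survive.} Let $\sigma=(\xi,\eta)\neq0$ lie in the spectrum of $H$. By~\eqref{eq:add}, both entries have rank at most $2k$. The functional $\sigma$ vanishes on $L_w$ exactly if $w\xi=w_0\eta$.

Suppose that this holds, and let $P=\den\eta$. Then $\xi(wPp)=\eta(w_0Pp)=0$ for all $p\in S_{b-\deg P}$, so $\xi\in M_{wP}$. Since $\deg(wP)\leq b+2k\leq2b-2k$, \eqref{eq:div} shows that $\den\xi$ divides $wP$. The form $w$ is irreducible of degree $b>2k$, so $\den\xi$ divides $\den\eta$. The same argument applies with the roles exchanged. Hence the two denominators agree up to a scalar.

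We call a nonzero $\sigma$ in the spectrum of $H$ \emph{balanced} if its two denominators agree up to a scalar. In this case, $\Omega(\sigma)$ denotes the nonempty set of primes that divide them.

There are at least $q^b/(2b)$ monic irreducible polynomials of degree $b$ over $\F$. So at least a fraction $1/(4b)$ of $S_b$ is irreducible. By Lemma~\ref{lem:rank}, a balanced $\sigma$ thus vanishes on $L_w$ with probability at most $4b\,q^{-\rk\xi}\leq4b\,q^{-|\Omega(\sigma)|}$. By Parseval,
\begin{equation}\label{eq:step2}
	\Ex_w\bigl\|\Pi_{L_w}H-\Ex[H]\bigr\|_2^2\leq4b\sum_{\sigma\text{ balanced}}q^{-|\Omega(\sigma)|}\hat H(\sigma)^2 .
\end{equation}

\emph{Step 3: the mass of the balanced frequencies.} Let $\sigma=(\xi,\eta)$ be balanced, let $\Omega=\Omega(\sigma)$, and let $J\subseteq\Omega$. Define
\[
	\mathcal{S}(\sigma,J)=\bigl\{a\in\mathcal{S}\;\big|\;a_\pi=(\xi_\pi,0)\text{ for }\pi\in J,\ \ a_\pi=(0,\eta_\pi)\text{ for }\pi\in\Omega\setminus J\bigr\}.
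\]
Suppose that $a,a'\in\mathcal{S}$ and $a+a'=\sigma$. For $\pi\in\Omega$, both entries of $a_\pi+a'_\pi=\sigma_\pi$ are nonzero. By~\eqref{eq:onesided}, one of $a_\pi,a'_\pi$ equals $(\xi_\pi,0)$ and the other equals $(0,\eta_\pi)$. So $a\in\mathcal{S}(\sigma,J)$ and $a'\in\mathcal{S}(\sigma,\Omega\setminus J)$ for some $J$.

The coefficient $\hat H(\sigma)$ is the sum, over these pairs $(a,a')$, of the products of the two coefficients of $\bar h_g$. We apply Cauchy--Schwarz, first over $a$ for fixed $J$ and then over $J$. This gives
\[
	\hat H(\sigma)^2\leq2^{|\Omega|}\sum_{J\subseteq\Omega}\mu\bigl(\mathcal{S}(\sigma,J)\bigr)\,\mu\bigl(\mathcal{S}(\sigma,\Omega\setminus J)\bigr).
\]
Consequently, the sum in~\eqref{eq:step2} is at most
\[
	\sum_{a,a'\in\mathcal{S}}\mu(a)\mu(a')\sum_{(\sigma,J)}(2/q)^{|\Omega(\sigma)|},
\]
where the inner sum runs over all $(\sigma,J)$ with $a\in\mathcal{S}(\sigma,J)$ and $a'\in\mathcal{S}(\sigma,\Omega(\sigma)\setminus J)$.

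Given $a$ and $a'$, the set $\Omega=\Omega(\sigma)$ determines such a pair $(\sigma,J)$. Indeed, $\sigma=\sum_{\pi\in\Omega}(a_\pi+a'_\pi)$, and $J$ consists of those $\pi\in\Omega$ for which the first entry of $a_\pi$ is nonzero. Moreover, $\Omega$ is a nonempty subset of the at most $2k$ primes with $a_\pi\neq0$. So the inner sum is at most $(1+2/q)^{2k}-1\leq8k/q$. The right-hand side of~\eqref{eq:step2} is therefore at most $32bk/q\leq8b^2/q$.

Finally we combine this bound with~\eqref{eq:step1}, using $\|\cdot\|_1\leq\|\cdot\|_2$ and Jensen's inequality:
\[
	\Ex_{g,w}\bigl\|\Pi_{L_w}(h_g^2)-\Ex[h_g^2]\bigr\|_1\leq\frac{4k}{\sqrt q}+\frac{\sqrt8\,b}{\sqrt q}\leq\frac{4b}{\sqrt q}.\qedhere
\]
\end{proof}

\subsection{From bounded densities to squares}

\begin{lemma}\label{lem:noise}
Let $f:\X\to[0,2^c]$ with $\Ex[f]\leq1$, and let $h=\sqrt{T_\lambda f}$. Then $\sum_{|\alpha|>t}\hat h(\alpha)^2\leq1/r^2$.
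\end{lemma}

\begin{proof}
We may assume $f\neq0$. Then $f_\tau=T_\tau f$ is positive everywhere for $\tau>0$. Let $x^{(j)}$ be $x$ with coordinate $j$ resampled, and define
\[
	\mathcal{E}(\phi)=\frac12\sum_{j=1}^{6N}\Ex\bigl[(\phi(x)-\phi(x^{(j)}))^2\bigr]=\sum_\alpha|\alpha|\,\hat\phi(\alpha)^2 .
\]
The function $(a,a')\mapsto(\sqrt a-\sqrt{a'})^2$ is convex. So $\phi\mapsto\mathcal{E}(\sqrt\phi)$ is convex, and it is invariant under translations of $\X$. For $\tau\leq\lambda$, the function $f_\lambda$ is an average of translates of $f_\tau$. Hence $\mathcal{E}(h)\leq\mathcal{E}(\sqrt{f_\tau})$.

Let $\Phi(\tau)=\Ex[f_\tau\ln f_\tau]$. We have $\frac{d}{d\tau}f_\tau(x)=\sum_j\bigl(\Ex[f_\tau(x^{(j)})\mid x]-f_\tau(x)\bigr)$. The elementary inequality $(a-a')(\ln a-\ln a')\geq4(\sqrt a-\sqrt{a'})^2$ then gives, for $0<\tau\leq\lambda$,
\[
	-\Phi'(\tau)=\frac12\sum_j\Ex\Bigl[\bigl(f_\tau(x)-f_\tau(x^{(j)})\bigr)\bigl(\ln f_\tau(x)-\ln f_\tau(x^{(j)})\bigr)\Bigr]\geq4\,\mathcal{E}(\sqrt{f_\tau})\geq4\,\mathcal{E}(h).
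\]
Now $\Phi(0)\leq c\ln2$, $\Phi(\lambda)\geq-1/e$ and $c\geq1$. Integration over $[0,\lambda]$ yields $\mathcal{E}(h)\leq c/\lambda$. So the Fourier mass on $|\alpha|>t$ is at most $c/(\lambda t)=1/r^2$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $f:\X\to[0,2^c]$ with $\Ex[f]\leq1$. Then $\|f\|_*\leq8/r$.
\end{lemma}

\begin{proof}
Let $h_0$ be the part of the Fourier expansion of $\sqrt{T_\lambda f}$ with $|\alpha|\leq t$. Then $\|h_0\|_2\leq1$. By Lemma~\ref{lem:noise} and~\eqref{eq:squares}, $\|T_\lambda f-h_0^2\|_1\leq2/r$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
	\Ex_{g,w}\bigl\|(\Pi_{K_{g,w}}-\Pi_C)(h_0^2)\bigr\|_1\leq4/r .
\end{equation}

We treat the cosets of $C$ separately. For $x\in\X$ define $F_x(\mathbf p,\mathbf p')=h_0\bigl(x+(\Tab\mathbf p,\Tab\mathbf p')\bigr)$ on $S_b^3\times S_b^3$. Let $K'$ be the preimage of $L_{g,w}$ under $V\times V$. Then
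\[
	\bigl\|(\Pi_{K_{g,w}}-\Pi_C)(h_0^2)\bigr\|_1=\Ex_x\bigl\|\Pi_{K'}(F_x^2)-\Ex[F_x^2]\bigr\|_1,\qquad\Ex_x\|F_x\|_2^2=\|h_0\|_2^2\leq1 .
\]
Fix $x$. The spectrum of $F_x$ lies in $\mathcal{A}_t\times\mathcal{A}_t$. We sort its elements by their cosets modulo $(\im V^*)^2$. This gives an orthogonal decomposition $F_x=\sum_\nu F_{x,\nu}$ into nonzero parts, which does not depend on $g$ or $w$.

The space $K'$ contains $(\ker V)^2$, so every functional that vanishes on $K'$ lies in $(\im V^*)^2$. For $\nu\neq\nu'$, the spectrum of $F_{x,\nu}F_{x,\nu'}$ avoids $(\im V^*)^2$. These products thus have mean zero and are annihilated by $\Pi_{K'}$.

Next, pick $a_\nu$ in the spectrum of $F_{x,\nu}$. The spectrum of $\chi_{a_\nu}F_{x,\nu}$ lies in $(\mathcal{A}_{2t}\cap\im V^*)^2$. By Lemma~\ref{lem:V}, we can write $\chi_{a_\nu}F_{x,\nu}=h_\nu\circ(V\times V)$ for a function $h_\nu$ that satisfies the assumption of Lemma~\ref{lem:key}. In particular, $F_{x,\nu}^2=h_\nu^2\circ(V\times V)$. Since $V$ is onto, it maps the uniform distribution to the uniform distribution. Lemma~\ref{lem:key} now gives
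\[
	\Ex_{g,w}\bigl\|\Pi_{K'}(F_x^2)-\Ex[F_x^2]\bigr\|_1
	\leq\sum_\nu\Ex_{g,w}\bigl\|\Pi_{L_{g,w}}(h_\nu^2)-\Ex[h_\nu^2]\bigr\|_1
	\leq\frac4r\sum_\nu\|h_\nu\|_2^2=\frac4r\,\|F_x\|_2^2 .
\]
Averaging over $x$ proves~\eqref{eq:goal}.
\end{proof}

\subsection{The dimension of NNMs}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Suppose that an NNM $\bigl((\vec p_x)_x,(\vec E_i)_i\bigr)$ of dimension $d\leq2^c$ fits the matrix~\eqref{eq:R}. All predictions lie in $[0,1]$, including those for unknown ratings. By Lemma~\ref{lem:items}, every user $x$ therefore satisfies
\begin{equation}\label{eq:bias}
	\Ex\bigl[\vec p_x^{\,T}\vec E_{i^+(x)}-\vec p_x^{\,T}\vec E_{i^-(x)}\bigr]\geq1-2\varepsilon-8/r .
\end{equation}
For $j\in[d]$ put $f_j(x)=(\vec p_x)_j$ and $\omega_j=\Ex[f_j]+1/d$. Then $\sum_j\omega_j=2$. The function $f_j/\omega_j$ has mean at most $1$ and takes values in $[0,d]$, so Lemma~\ref{lem:main} applies to it. We average~\eqref{eq:bias} over $x$ and use~\eqref{eq:adv} in each coordinate:
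\[
	1-2\varepsilon-8/r\leq\sum_{j=1}^d\|f_j\|_*\leq\frac8r\sum_{j=1}^d\omega_j=\frac{16}r .
\]
This is false once $r>24/(1-2\varepsilon)$. Hence $\log\dN>c$ for all sufficiently large $m$.

Given $n$, let $m$ be the largest integer with $r^{m+5}=m^{m(m+5)}\leq n$. By~\eqref{eq:sizes}, the matrix has at most $2^n$ users and at most $2^n$ items. We add users and items without ratings until there are exactly $2^n$ of each, which changes neither dimension. Since $q=N^4\leq n^4$, Lemma~\ref{lem:quantum} gives $\log\dQ=\mathcal{O}(\log n)$.

By maximality of $m$, we have $n<(m+1)^{(m+1)(m+6)}\leq r^{m+\mathcal{O}(1)}$. Thus $c\geq r^{m-7}\geq n/r^{\mathcal{O}(1)}$. Finally, $m^2\log m\leq\log n$ implies
\begin{equation}\label{eq:r}
	\log r=m\log m\leq\sqrt{\log n\,\log\log n}.
\end{equation}
This proves the stated bound on $\log\dN$.
\end{proof}

%%%%%
\section{Proof of Theorem~\ref{thm:full}}\label{app:full}

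Given $n$, let $m$ be the largest integer with $r^{m+6}\leq n$, where $r=m^m$. We use the parameters~\eqref{eq:par} and the matrix $R$ from~\eqref{eq:R}. As before, $n\leq r^{m+\mathcal{O}(1)}$ and~\eqref{eq:r} holds. By~\eqref{eq:sizes}, $R$ has at most $2^{n/r}$ users and at most $2^{n/r}$ items. Set
\[
	\Lambda=\lceil3rn/c\rceil\leq r^{\mathcal{O}(1)},\qquad M=\Lambda|\X|+1 .
\]
For large $n$ we have $\Lambda\leq n$, and so $\log M=o(n)$.

\emph{The users.} To each $u\in[2^n]$ we assign a tuple $(x^1(u),\dots,x^\Lambda(u))\in\X^\Lambda$. We claim that this can be done with the following property.
\begin{itemize}
\item[$(\star)$] For all sets $Y_1,\dots,Y_\Lambda\subseteq\X$ of density at most $2^{-c}$, fewer than $M$ users $u$ satisfy $x^l(u)\in Y_l$ for at least $\Lambda/r$ indices $l$.
\end{itemize}
Choose all $x^l(u)$ independently and uniformly, and fix the sets $Y_l$. A given user has at least $\Lambda/r$ such indices with probability at most $2^\Lambda2^{-c\Lambda/r}\leq2^{\Lambda-3n}\leq2^{-n-1}$. The probability that at least $M$ users do so is at most $(2^n\cdot2^{-n-1})^M=2^{-M}$. There are at most $2^{M-1}$ choices of the sets. So some assignment satisfies $(\star)$, and we fix one.

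\emph{The matrix and its quantum model.} The items are the pairs $(l,i)$, where $l\in[\Lambda]$ and $i$ is an item of $R$. User $u$ gives $(l,i)$ the rating $R_{x^l(u),i}$ whenever this rating is known. There are at most $\Lambda2^{n/r}\leq2^n$ items, and we pad to $2^n$.

We represent $u$ by the tensor product of the states that Lemma~\ref{lem:quantum} assigns to $x^1(u),\dots,x^\Lambda(u)$. Item $(l,i)$ applies the measurement of $i$ to factor $l$. Hence $\log\dQ=\mathcal{O}(\Lambda\log n)$, which by~\eqref{eq:r} is the claimed bound.

\emph{The lower bound.} Consider a fitting NNM of dimension $d$. For $j\in[d]$ and $l\in[\Lambda]$ define
\[
	\omega_j=2^{-n}\sum_u(\vec p_u)_j,\qquad f_{jl}(x)=\frac{|\X|}{2^n}\sum_{u:\,x^l(u)=x}(\vec p_u)_j .
\]
Then $\Ex[f_{jl}]=\omega_j$ and $\sum_j\omega_j=1$. By Lemma~\ref{lem:items}, the bound~\eqref{eq:bias} holds for every user $u$ and every $l$, with the items $(l,i^\pm(x^l(u)))$. Averaging over $u$ and $l$ and applying~\eqref{eq:adv}, we obtain
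\begin{equation}\label{eq:avg}
	1-2\varepsilon-8/r\leq\frac1\Lambda\sum_{l=1}^\Lambda\sum_{j=1}^d\|f_{jl}\|_* .
\end{equation}

Let $Y_{jl}=\{x\mid f_{jl}(x)>2^c\omega_j\}$. By Markov's inequality, this set has density at most $2^{-c}$. We split $f_{jl}=f'_{jl}+f''_{jl}$, where $f''_{jl}$ equals $f_{jl}$ on $Y_{jl}$ and vanishes elsewhere. Lemma~\ref{lem:main} gives $\|f'_{jl}\|_*\leq8\omega_j/r$. For each $j$, property $(\star)$ applied to $Y_{j1},\dots,Y_{j\Lambda}$ gives
\[
	\frac1\Lambda\sum_l\|f''_{jl}\|_1=2^{-n}\sum_u(\vec p_u)_j\,\frac{|\{l\mid x^l(u)\in Y_{jl}\}|}{\Lambda}\leq\frac{\omega_j}r+\frac M{2^n}.
\]
We insert both estimates into~\eqref{eq:avg} and use $\|\cdot\|_*\leq2\|\cdot\|_1$. The result is
\[
	1-2\varepsilon\leq\frac{18}r+\frac{2dM}{2^n}.
\]
For large $n$ this implies $d\geq(1-2\varepsilon)2^n/(4M)$. Since $\log M=o(n)$, we conclude that $\log\dN\geq(1-o(1))n$. \qed

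%%%%%
\begin{thebibliography}{99}

\bibitem{stark} C.~J. Stark. Recommender systems inspired by the structure of quantum theory. arXiv:1601.06035, 2016.

\bibitem{gkkrw} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz and R.~de~Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007. arXiv:quant-ph/0611209.

\bibitem{bjk} Z.~Bar-Yossef, T.~S. Jayram and I.~Kerenidis. Exponential separation of quantum and classical one-way communication complexity. STOC 2004.

\bibitem{montanaro11} A.~Montanaro. A new exponential separation between quantum and classical one-way communication complexity. arXiv:1007.3587, 2010.

\bibitem{kr} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC 2011. arXiv:1009.3640.

\bibitem{raz} R.~Raz. Exponential separation of quantum and classical communication complexity. STOC 1999.

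\bibitem{montanaro19} A.~Montanaro. Quantum states cannot be transmitted efficiently classically. \emph{Quantum} 3:154, 2019.

\bibitem{vy} E.~Verbin and W.~Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA 2011.

\bibitem{swy} Y.~Shi, X.~Wu and W.~Yu. Limits of quantum one-way communication by matrix hypercontractive inequality. Manuscript, 2012.

\bibitem{bdkv} M.~Bun, J.~F. Doriguello, J.~Kallaugher and N.~Voronova. Characterizing quantum advantage for generalizations of the Boolean Hidden Matching problem. arXiv:2610.06789, 2026.

\bibitem{gavinsky} D.~Gavinsky. Asymptotic advantage of quantum one-way and SMP communication for total functions. arXiv:2611.07318, 2026.

\bibitem{adgg} R.~Anselm, M.~Ding, D.~Gilboa and S.~Grewal. Optimal and verifiable quantum advantages in communication complexity. arXiv:2610.05585, 2026.

\bibitem{gavinsky2} D.~Gavinsky. On the quantum communication complexity of total functions. arXiv:2608.18784, 2026.

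\bibitem{legall} F.~Le~Gall. Improved separations between quantum and classical communication complexity of total functions. arXiv:2609.16726, 2026.

\bibitem{akln} R.~Anselm, S.~Kundu, O.~Lalonde and A.~Nayak. An exponential separation between entanglement-assisted and unassisted one-way quantum communication. arXiv:2610.02099, 2026.

\bibitem{bgkm} V.~Bhargava, S.~Ghosh, M.~Kumar and C.~K. Mohapatra. Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. STOC 2022. arXiv:2111.07572.

\bibitem{ku} K.~S. Kedlaya and C.~Umans. Fast polynomial factorization and modular composition. \emph{SIAM Journal on Computing} 40(6):1767--1802, 2011.

\bibitem{ik} A.~Iarrobino and V.~Kanev. \emph{Power Sums, Gorenstein Algebras, and Determinantal Loci}. Lecture Notes in Mathematics 1721, Springer, 1999.

\bibitem{ds} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Annals of Applied Probability} 6(3):695--750, 1996.

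\bibitem{lrs} J.~R. Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.

\bibitem{vadhan} S.~P. Vadhan. Pseudorandomness. \emph{Foundations and Trends in Theoretical Computer Science} 7(1--3), 2012.

\end{thebibliography}

\end{document}
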